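# Near Minimaxity of Wavelet Shrinkage: A Short Proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT Donoho, Johnstone, Kerkyacharian and Picard showed that soft thresholding of empirical wavelet coefficients is minimax up to logarithmic factors, simultaneously for Besov and Triebel classes and losses. We give a short proof of their theorem in the regression model, for all indices. The upper bound comes from one interpolation inequality. The lower bound comes from one family of priors and the Cauchy–Schwarz inequality. The argument also removes their extra logarithm for losses of low smoothness, and closes the gap between their two bounds in the critical zone.

## 1.1 Introduction

A curve estimator is most useful when it needs no tuning to the smoothness of the curve or to the measure of error. Consider the data

$$y_i=f(x_i)+\sigma z_i,\qquad i=1,\dots,n=2^J, \tag{1}$$

with $x_i$ equally spaced in $[0,1]$, $\sigma$ known, and $z_i$ independent standard normal variables. Put $\epsilon=\sigma/\sqrt n$ and $\delta=\epsilon\sqrt{2\log n}$. Wavelet shrinkage has three steps.

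1. Compute the $n$ empirical wavelet coefficients $W_ny$, using wavelets on the interval with regularity $R$ and $D$ vanishing moments.
2. Replace each coefficient $w$ by $\operatorname{sgn}(w)(|w|-\delta)_+$. The coarse scaling coefficients may be left unchanged.
3. Reconstruct a function $\hat f_n^*$ from the result.

Section 1.4.1 specifies steps 1 and 3. The near minimaxity of $\hat f_n^*$ was announced by Donoho, Johnstone, Kerkyacharian & Picard (1995) and proved in their 1997 paper, which we call DJKP.

The Besov spaces $B^\alpha_{p,q}$ and Triebel spaces $F^\alpha_{p,q}$ on the interval are the restrictions of the usual spaces on the line. We allow $0<p,q\le\infty$, with $p<\infty$ in the Triebel scale, and "norm" includes quasi-norms. Let $\mathcal F(C)$ be the ball of radius $C$ in a space $\mathcal F$ from either scale, with indices $(\alpha,p,q)$. Let the loss $\|\cdot\|$ come from either scale, with indices $(\alpha',p',q')$. As in DJKP, assume

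$$1/p<\alpha<\min(R,D),\qquad \alpha'\ge0,\qquad \eta:=\alpha-\alpha'-(1/p-1/p')_+>0. \tag{2}$$

Write $a=\alpha+1/2$ and $s=a-1/p$, and define $a',s'$ likewise. The indices fall into three zones:

$$\begin{array}{ll}
\text{regular, }\mathcal R: & p'\le p,\ \text{ or }\ p'>p \text{ and } ap>a'p';\\
\text{logarithmic, }\mathcal L: & p'>p\text{ and } ap<a'p';\\
\text{critical, }\mathcal C: & p'>p\text{ and } ap=a'p'.
\end{array}$$

Finally, set $u=q$ for a Besov class and $u=p$ for a Triebel class. Set $u'=q'$ for a Besov loss and $u'=p'$ for a Triebel loss.

**Theorem 1** *Assume (2), and define*

$$r=\begin{cases}(\alpha-\alpha')/a&\text{on }\mathcal R,\\ \eta/s&\text{on }\mathcal L\cup\mathcal C,\end{cases}
\qquad
e=\begin{cases}0&\text{on }\mathcal R\cup\mathcal L,\\ \left(\dfrac1{u'}-\dfrac{p}{p'u}\right)_+&\text{on }\mathcal C.\end{cases} \tag{3}$$

*Let $e_{LC}=0$ on $\mathcal R$ and $e_{LC}=r/2$ on $\mathcal L\cup\mathcal C$. There are constants $C_1,C_2>0$, depending only on the spaces and the wavelets, such that for fixed $C,\sigma>0$ and $n\to\infty$:*

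[1] *Wavelet shrinkage satisfies*
$$\sup_{f\in\mathcal F(C)}P\left(\|\hat f_n^*-f\|\ge C_1(\log n)^{e}\,C^{1-r}\big(\sigma\sqrt{\log n/n}\big)^r\right)\to0 .$$

[2] *With the infimum taken over all estimators,*
$$\inf_{\hat f}\sup_{f\in\mathcal F(C)}P\left(\|\hat f-f\|\ge C_2(\log n)^{e_{LC}+e}\,C^{1-r}(\sigma/\sqrt n)^r\right)\to1 .$$

*Remarks:*

This contains Theorem 1 of DJKP. In place of $e$ they have $e_1+e_{C+}$ in [1] and $e_{C-}$ in [2]. Their $e_1$ is nonnegative, and can be positive when $\alpha'\le1/p'$. Their $e_{C+}$ and $e_{C-}$ are given by (3) with $(u,u')$ replaced by $(p\vee q,\,p'\wedge q')$ and $(p\wedge q,\,p'\vee q')$ respectively. Thus $e_{C-}\le e\le e_{C+}$.

The two refinements in DJKP concern a Besov class with either a Besov loss or a Triebel loss. Both have the exponent $e$, and their condition $q'\ge p$ in the second is no longer needed. Indeed, [1] and [2] match throughout $\mathcal L\cup\mathcal C$.

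Off $\mathcal C$ the exponents do not involve $q$ or $q'$. There the theorem extends to any spaces lying between two Besov spaces that differ only in the third index. Examples are $L^1$ loss, $L^\infty$ loss, and the spaces $F^\alpha_{\infty,q}$.

DJKP evaluate a modulus of continuity through an extremal problem at each resolution level. For critical Triebel losses they add rearrangement and Schur convexity arguments. Their lower bound uses a separate probabilistic lemma for each zone. Johnstone (2019, Chapter 10) gives a textbook account of this approach for Besov bodies in sequence space. For $L^{p'}$ losses and other estimators, see Lepski, Mammen & Spokoiny (1997) and DeVore et al. (2025).

The proof below borrows several ideas.

* The reduction to bounded noise and the shrinkage inequality (16) are due to Donoho (1995) and DJKP. The choice of levels and sparsities in Section 1.5.2 follows DJKP.
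* Bounding a risk by an interpolation inequality goes back to Nemirovskii (1985). It was developed by Grasmair, Li & Munk (2018), and by del Álamo, Li & Munk (2021), who measure the noise in the same negative Besov norm as we do.
* Theorem 2 is a sequence form of known Gagliardo–Nirenberg inequalities; see Hajaiej et al. (2010). Its Triebel step is Oru's lemma, as presented by Brezis & Mironescu (2001).
* Priors with one spike per block are standard in sparse estimation (Johnstone 2019). Our change of measure is a $\chi^2$ strong converse, as in Venkataramanan & Johnson (2018). We count neighbours instead of constructing a packing, as do Duchi & Wainwright (2013).

All of these steps are proved here. The contribution is their combination, a direct treatment of the sampling error, and a prior that puts different levels on disjoint intervals. We quote only the two general facts about function spaces in the Appendix, and the properties of the empirical transform in Section 1.4.1, which DJKP also take from earlier work.

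## 1.2 Norms in Sequence Space

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the spaces and the wavelets.

For a sequence $\theta=(\theta_{jk})$, $j\ge-1$, $k\in\mathbb Z$, let $\theta_j$ be its $j$th level. Let $\theta_j(x)=\theta_{jk}$ for $x$ in the dyadic interval $I_{jk}=[k2^{-j},(k+1)2^{-j})$. The sequence norms are

$$\|\theta\|_{\mathbf b^\alpha_{p,q}}=\big\|(2^{js}\|\theta_j\|_p)_j\big\|_{\ell^q},\qquad
\|\theta\|_{\mathbf f^\alpha_{p,q}}=\Big\|\,\big\|(2^{ja}\theta_j(x))_j\big\|_{\ell^q}\Big\|_{L^p(dx)} .$$

They are monotone in each $|\theta_{jk}|$. Also $\mathbf f^\alpha_{p,p}=\mathbf b^\alpha_{p,p}$ and $\mathbf b^{-1/2}_{\infty,\infty}=\ell^\infty$.

We use $\|\theta\|_{\mathcal F}$ and $\|\theta\|$ for the sequence norms of the class and the loss. On a single level they reduce, in either scale, to

$$N_j(\theta)=2^{js}\|\theta_j\|_p,\qquad N_j'(\theta)=2^{js'}\|\theta_j\|_{p'}.$$

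With $\rho=\min(1,p',q')$, the function $\|\cdot\|^\rho$ is subadditive. Hence

$$N_j(\theta)\le\|\theta\|_{\mathcal F},\qquad \|\theta\|^\rho\le\sum_jN_j'(\theta)^\rho. \tag{4}$$

To measure functions, we use an auxiliary orthonormal basis $(\Psi_{jk})$ of compactly supported $C^1$ wavelets on the line, with the scaling functions at level $-1$. It plays no part in the estimator, so its order can be as high as we like. The Appendix supplies a linear map $T$, from functions on $[0,1]$ to sequences, with these properties:

* $g=\sum(Tg)_{jk}\Psi_{jk}$ on $(0,1)$, with $O(2^j)$ nonzero coefficients at level $j$.
* $(Tg)_{jk}=\langle g,\Psi_{jk}\rangle$ whenever $\Psi_{jk}$ is supported in $(0,1)$.
* For each of the finitely many Besov and Triebel norms $\|\cdot\|_*$ used below,

$$\|Tg\|_*\asymp\|g\|_*,\qquad \Big\|\sum\theta_{jk}\Psi_{jk}\Big\|_*\lesssim\|\theta\|_* . \tag{5}$$

In particular, if $g\in L^2[0,1]$ is extended by zero and expanded in the basis, then

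$$\|Tg\|_*\lesssim\big\|(\langle g,\Psi_{jk}\rangle)_{j,k}\big\|_* . \tag{6}$$

The exponents have a simple description. By (2), $a\ge s>1/2$ and $\eta=\min(a-a',s-s')$. The difference $a'/a-s'/s$ has the sign of $a/p'-a'/p$. Therefore

$$t:=1-r=\max(a'/a,\ s'/s)\in(0,1),\qquad r/2<\eta\le\alpha. \tag{7}$$

The first ratio gives the maximum on $\mathcal R$ and the second on $\mathcal L$. They coincide only when $p=p'=\infty$, or on $\mathcal C$, where both equal $p/p'$.

## 1.3 A Bound for the Modulus of Continuity

**Theorem 2** *Let $0<\delta\le C/2$. Suppose that $\theta$ has $O(2^j)$ nonzero entries at level $j$, that $\|\theta\|_\infty\lesssim\delta$, and that $\|\theta\|_{\mathcal F}\lesssim C$. Then*

$$\|\theta\|\lesssim C^{1-r}\delta^r\,(\log (C/\delta))^e .$$

**Proof.** By homogeneity we may assume $\delta=1$, $\|\theta\|_\infty\le1$ and $\|\theta\|_{\mathcal F}\le C$, with $C\ge2$. For $0<\tau\le1$, Hölder's inequality gives

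$$\|\theta_j\|_{p'}\lesssim2^{j(1/p'-\tau/p)_+}\|\theta_j\|_{p/\tau}\le 2^{j(1/p'-\tau/p)_+}\|\theta_j\|_\infty^{1-\tau}\|\theta_j\|_p^\tau .$$

Multiplying by $2^{js'}$, we obtain

$$N_j'\lesssim2^{jh(\tau)}N_j^\tau,\qquad h(\tau)=\max(a'-\tau a,\ s'-\tau s). \tag{8}$$

By (7), $h(t)=0$. The case $\tau=1$ needs no bound on $\|\theta\|_\infty$, and reads

$$N_j'\lesssim2^{-j\eta}N_j. \tag{9}$$

*Off the critical zone.* Near $t$ the function $h$ is linear: $h(\tau)=b(t-\tau)$, with $b=a$ or $b=s$. Taking $\tau=t\pm\kappa$ in (8), for a small fixed $\kappa>0$, gives

$$N_j'\lesssim C^t\min\big(C2^{-jb},\ 2^{jb}/C\big)^\kappa .$$

The sum in (4) is then bounded by two geometric series, and $\|\theta\|\lesssim C^t$.

*In the critical zone.* By (9) and (4), the levels $j\ge\eta^{-1}\log_2C$ contribute $O(1)$ to $\|\theta\|$. We may therefore assume that $\theta$ lives on $L\lesssim\log C$ levels. Taking $\tau=t$ in (8) gives

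$$\|\theta\|_{\mathbf b^{\alpha'}_{p',q/t}}\lesssim\|\theta\|^t_{\mathbf b^\alpha_{p,q}}. \tag{10}$$

Next put $G(x)=\sup_j2^{ja}|\theta_j(x)|$. Then

$$2^{ja'}|\theta_j(x)|\le\min\big(2^{ja'},\ 2^{-j(a-a')}G(x)\big).$$

The right side decays geometrically on both sides of the point $2^{ja}=G(x)$, where it equals $G(x)^{a'/a}=G(x)^t$. So its $\ell^v$ norm is $O(G(x)^t)$ for any fixed $v$. Since $tp'=p$, integration in $x$ gives

$$\|\theta\|_{\mathbf f^{\alpha'}_{p',v}}\lesssim\|G\|_p^t\le\|\theta\|^t_{\mathbf f^\alpha_{p,w}},\qquad 0<v,w\le\infty. \tag{11}$$

On $L$ levels we have $\|\cdot\|_{\ell^v}\le L^{(1/v-1/w)_+}\|\cdot\|_{\ell^w}$. Use this to adjust the third index of a Besov norm, recalling that $\mathbf f^\alpha_{p,p}=\mathbf b^\alpha_{p,p}$. We get $\|\theta\|\lesssim L^eC^t$ in all four cases:

| Class | Loss | Inequality | Exponent of $L$ |
|---|---|---|---|
| Besov | Besov | (10) | $(1/q'-t/q)_+$ |
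| Besov | Triebel | (11), $v=q'$, $w=p$ | $t(1/p-1/q)_+$ |
| Triebel | Besov | (11), $v=p'$, $w=q$ | $(1/q'-1/p')_+$ |
| Triebel | Triebel | (11), $v=q'$, $w=q$ | $0$ |

Each entry in the last column equals $(1/u'-t/u)_+=e$. □

## 1.4 Regression Model: Upper Bound

### 1.4.1 Properties of the Empirical Transform

1°. *The transform* (Cohen, Daubechies & Vial 1993). The multiresolution space $V_J\subset L^2[0,1]$ has two orthonormal bases. One consists of the $n$ scaling functions $\phi_{J,i}$. The other, written $(\psi_I)$, consists of a fixed number $2^{j_0}$ of coarse scaling functions and the wavelets $\psi_{jk}$, $j_0\le j<J$, $0\le k<2^j$. A function with index $(j,k)$ is $O(2^{j/2})$ and is supported within $O(2^{-j})$ of $k2^{-j}$. The wavelets have integral zero.

The empirical coefficients are

$$(W_ny)_I=\langle Q_ny,\psi_I\rangle,\qquad Q_ny=n^{-1/2}\sum_i(\Pi y)_i\,\phi_{J,i}.$$

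The preconditioning matrix $\Pi$ is the identity apart from a fixed block at each end. It is chosen so that $Q_n$ reproduces constants. Consequently $Q_ny(x)$ is a combination of the $y_i$ with $|x_i-x|\le A/n$, for a constant $A$, with bounded weights that sum to one. For a continuous function $g$, we apply $W_n$ and $Q_n$ to its samples.

2°. *The reconstruction* (Donoho 1995, Section VI; the construction is in Donoho 1992). For each $n$ there is a basis of $C[0,1]$, made of $C^R$ functions, whose coefficient map $g\mapsto\theta^{[n]}(g)$ has two properties.

(a) The first $n$ entries of $\theta^{[n]}(g)$ are $W_ng$.

(b) For a Besov or Triebel space $\mathcal F$ with $1/p<\alpha<\min(R,D)$, we have $\|\theta^{[n]}(g)\|_{\mathcal F}\asymp\|g\|_{\mathcal F}$, uniformly in $n$.

As in DJKP, $\hat f_n^*$ is the function whose first $n$ coefficients in this basis are the thresholded ones and whose other coefficients vanish. We shall apply (b) only to the class and never to the loss. This is why the exponent $e_1$ does not arise.

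### 1.4.2 From Samples to Functions

**Lemma 3** *Let $Cn^{-1/2}\le\delta\le C/2$. If $\|g\|_{\mathcal F}\lesssim C$ and $\|W_ng\|_\infty\lesssim\delta$, then*
$$\|g\|\lesssim C^{1-r}\delta^r(\log (C/\delta))^e.$$

**Proof.** Put $\theta=Tg$ and $d=g-Q_ng$. We bound $Q_ng$ and $d$ separately.

1°. We first show that

$$\|TQ_ng\|_\infty\lesssim\delta. \tag{12}$$

Fix $\Psi_{lm}$ and a level $j$. If $j\le l$, then $O(1)$ of the inner products $\langle\psi_{jk},\Psi_{lm}\rangle$ are nonzero, and each is $O(2^{(j-l)/2})$. If $j>l$, then $O(2^{j-l})$ are nonzero. Each is $O(2^{3(l-j)/2})$, because $\psi_{jk}$ has integral zero and $\Psi_{lm}$ has derivative $O(2^{3l/2})$. Including the coarse scaling functions, we get

$$|\langle Q_ng,\Psi_{lm}\rangle|\lesssim\delta\Big(1+\sum_j2^{-|j-l|/2}\Big)\lesssim\delta .$$

Now (6) gives (12).

2°. Next, for $1/v<\beta<1$,

$$\|d\|_{L^v}\lesssim n^{-\beta}\|\theta\|_{\mathbf b^\beta_{v,\infty}}. \tag{13}$$

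To see this, let $\operatorname{osc}g(x)=\sup\{|g(x')-g(x)|:|x'-x|\le A/n\}$. The description of $Q_n$ shows that $|d|\lesssim\operatorname{osc}g$. Write $g=\sum_jg_j$ with $g_j=\sum_k\theta_{jk}\Psi_{jk}$; the series converges uniformly since $s>1/2$.

The function $\operatorname{osc}\Psi_{jk}$ is $O(2^{j/2}\min(1,2^j/n))$, and vanishes outside an interval of length $O(\max(2^{-j},1/n))$. A pair of points meets the supports of only $O(1)$ wavelets of level $j$, so $\operatorname{osc}g_j\lesssim\max_k|\theta_{jk}|\operatorname{osc}\Psi_{jk}$. Bounding the maximum by the $\ell^v$ norm gives

$$\|\operatorname{osc}g_j\|_{L^v}\lesssim2^{j(1/2-1/v)}\|\theta_j\|_v\,\min\big(2^j/n,\ (2^j/n)^{1/v}\big).$$

The factor before the minimum is at most $2^{-j\beta}\|\theta\|_{\mathbf b^\beta_{v,\infty}}$. Summing over $j$ proves (13).

3°. We claim that, for some constant $A_1$ and sequence $\xi$,

$$|\theta_{jk}|\le A_1\delta+|\xi_{jk}|,\qquad N_j(\xi)\lesssim C(2^j/n)^\alpha. \tag{14}$$

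Suppose first that $\alpha>1/2$. Hölder's inequality gives $\|\theta_j\|_2\lesssim C2^{-j\min(\alpha,s)}$. Apply (13) with $v=2$ and $\beta=\min(\alpha,s,3/4)$ to get $\|d\|_{L^2}\lesssim Cn^{-1/2}\le\delta$. By (6), $\|Td\|_\infty\lesssim\delta$. Together with (12), this gives (14) with $\xi=0$.

If $\alpha\le1/2$, then $p>2$, and (13) with $(\beta,v)=(\alpha,p)$ gives $\|d\|_{L^p}\lesssim Cn^{-\alpha}$. Hölder's inequality on each support, followed by (6), gives $\|Td\|_{\mathbf b^0_{p,\infty}}\lesssim\|d\|_{L^p}$. So (14) holds with $\xi=Td$.

4°. Write $\theta=\theta'+\theta''$, where $\theta'$ is $\theta$ with each entry clipped to $[-A_1\delta,A_1\delta]$. Theorem 2 gives the required bound for $\|\theta'\|$. By (14), $|\theta''_{jk}|\le\min(|\theta_{jk}|,|\xi_{jk}|)$. Since $r/2<\alpha$,

$$N_j(\theta'')\lesssim C\min\big(1,(2^j/n)^\alpha\big)\le C(2^j/n)^{r/2}.$$

Since also $r/2<\eta$, (9) and (4) give $\|\theta''\|\lesssim Cn^{-r/2}\le C^{1-r}\delta^r$. Finally, $\|g\|\asymp\|\theta\|$ by (5). □

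### 1.4.3 Proof of Theorem 1, Part [1]

Each entry of $\sigma W_nz$ is a centered Gaussian variable. Its variance is $\epsilon^2$ unless $\psi_I$ overlaps a scaling function $\phi_{J,i}$ from the end blocks of $\Pi$. There are $O(1)$ such exceptions per level, and their variances are at most $\|\Pi\|^2\epsilon^2$. The union bound gives

$$P(\|\sigma W_nz\|_\infty>\delta)\le(\pi\log n)^{-1/2}+O\big(n^{-1/\|\Pi\|^2}\log n\big)\to0. \tag{15}$$

This event does not depend on $f$. Work on its complement, and let $f\in\mathcal F(C)$. If $\theta_I$ is a coefficient of $\theta^{[n]}(f)$ that is estimated by thresholding, its estimate $\hat\theta_I$ lies between $0$ and $\theta_I$, and

$$|\hat\theta_I-\theta_I|\le\min(|\theta_I|,2\delta). \tag{16}$$

Beyond the first $n$ coefficients the error is $|\theta_I|$. On the $O(1)$ unthresholded coefficients it is at most $\delta$.

For large $n$ we have $Cn^{-1/2}\le\delta\le C/2$. Put $g=\hat f_n^*-f$. Property (a) gives $\|W_ng\|_\infty\le2\delta$, and property (b) gives $\|g\|_{\mathcal F}\lesssim C$. Lemma 3 now proves [1], since $\log(C/\delta)\le\log n$. □

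## 1.5 Regression Model: Lower Bound

We argue directly with the observations (1). The empirical transform is not needed.

### 1.5.1 One Spike in Each Block

Choose a set $\mathcal J$ of $L$ levels, a block length $M\ge256$, and integers $K_j\ge1$, such that

$$4LMK_j\le2^j\le n,\qquad j\in\mathcal J. \tag{17}$$

Divide $[1/4,3/4)$ into $L$ equal intervals, and assign one to each level. The interval assigned to $j$ contains at least $2^j/(2L)-2\ge MK_j$ dyadic intervals $I_{jk}$. Select $MK_j$ of them, and group their indices into $K_j$ blocks of length $M$. Let $S$ be the set of all selected indices. We take $\min\mathcal J$ large enough that the corresponding $\Psi_{jk}$ are supported in $(0,1)$.

The selected dyadic intervals are pairwise disjoint, even across levels. For a sequence $\theta$ supported on $S$, the inner $\ell^q$ norm in the Triebel definition therefore has at most one nonzero term. So, in both scales,

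$$\|\theta\|_{\mathcal F}=\|(N_j(\theta))_j\|_{\ell^u},\qquad \|\theta\|=\|(N_j'(\theta))_j\|_{\ell^{u'}}. \tag{18}$$

Our prior picks one index uniformly from each block, independently. It sets $\theta_{jk}=\mu$ at the picked indices and $\theta_{jk}=0$ elsewhere. Put $f=\sum_jf_j$, where $f_j=\sum_k\theta_{jk}\Psi_{jk}$.

We have $|f_j|\lesssim\mu2^{j/2}$. Since $2^j\le n$, the function $f_j$ is nonzero at only $O(K_jn2^{-j})$ design points. Thus $\sum_if_j(x_i)^2\le A_2nK_j\mu^2$ for a constant $A_2$. Choose

$$\mu=\epsilon\sqrt{\frac{\log M}{4A_2}},\qquad\text{so that}\qquad \exp\Big(\sigma^{-2}\sum_if_j(x_i)^2\Big)\le M^{K_j/4}. \tag{19}$$

**Lemma 4** *Under this prior, every estimator satisfies*

$$\|\hat f-f\|\gtrsim\mu\,\big\|(2^{js'}K_j^{1/p'})_{j\in\mathcal J}\big\|_{\ell^{u'}}$$

*with probability at least $1-\sum_{j\in\mathcal J}M^{-K_j/16}$.*

**Proof.** We may assume that $\|\hat f\|<\infty$. Put $\hat\theta=T\hat f$, and note that $Tf=\theta$ on $S$. In each block, guess that the spike is at the first index where $\hat\theta$ is largest. A wrong guess forces $|\hat\theta_{jk}-\theta_{jk}|\ge\mu/2$ somewhere in that block.

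Fix a level $j$, write $K=K_j$, and condition on the spikes at the other levels. Let $\omega\in\{1,\dots,M\}^K$ list the spike positions at level $j$, and let $P_\omega$ be the law of the data. Let $P_0$ be the law with $f_j$ removed. The exponential in (19) equals $E_0(dP_\omega/dP_0)^2$.

Let $H_\omega$ be the event that the guesses agree with $\omega$ in at least $K/2$ blocks. Each data vector lies in at most $2^KM^{K/2}$ of these events: choose the blocks that agree, and then the remaining entries of $\omega$. Hence $\sum_\omega P_0(H_\omega)\le2^KM^{K/2}$. By Cauchy–Schwarz,

$$\Big(M^{-K}\sum_\omega P_\omega(H_\omega)\Big)^2\le M^{K/4}\cdot M^{-K}\sum_\omega P_0(H_\omega)\le\big(2M^{-1/4}\big)^K\le M^{-K/8}.$$

Now take a union bound over levels. With the stated probability, more than half of the guesses are wrong at every level. The restriction of $\hat\theta-\theta$ to $S$ then has $N_j'\ge2^{js'}(\mu/2)(K_j/2)^{1/p'}$ for each $j\in\mathcal J$. The lemma follows from (5), monotonicity and (18). □

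### 1.5.2 Proof of Theorem 1, Part [2]

Put $X=cC/(\mu L^{1/u})$, with $c>0$ a small constant. In every case below, $X=n^{1/2+o(1)}$ and $\min\mathcal J\to\infty$. We shall arrange, for large $n$, that (17) holds, that $\sum_jM^{-K_j/16}\to0$, and that

$$2^{js}K_j^{1/p}\le X,\qquad 2^{js'}K_j^{1/p'}\gtrsim X^t,\qquad j\in\mathcal J. \tag{20}$$

By (18) and (5), the first inequality gives $\|f\|_{\mathcal F}\lesssim cC$. So the prior is carried by $\mathcal F(C)$ if $c$ is small enough. By the second inequality and Lemma 4,

$$\|\hat f-f\|\gtrsim\mu L^{1/u'}X^t\asymp L^{1/u'-t/u}\,C^{1-r}\big(\epsilon\sqrt{\log M}\big)^r \tag{21}$$

with probability tending to one, uniformly in $\hat f$. A supremum over $\mathcal F(C)$ is at least an average over the prior. It remains to choose the parameters so that (21) is the rate in [2].

*Case I: the regular zone.* Here $t=a'/a$. Use one level, the largest $j$ with $2^{ja}\le X$, and take $M=256$ and $K_j=2^{j-10}$. Then $2^j=n^{1/(2a)+o(1)}$ with $a>1/2$, so (17) holds and $K_j\to\infty$. Also $2^{js}K_j^{1/p}\le2^{ja}\le X$ and $2^{js'}K_j^{1/p'}\asymp2^{ja'}\asymp X^t$. The bound (21) is of order $C^{1-r}\epsilon^r$.

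*Case II: the logarithmic zone, or the critical zone with $e=0$.* Here $t=s'/s$. Use one level, the largest $j$ with $2^{js}\le X$, and take $K_j=1$ and $M=\lceil n^{1/(4s)}\rceil\to\infty$. Then $2^j=n^{1/(2s)+o(1)}$ with $s>1/2$, so (17) holds. Since $2^{js'}\asymp X^t$, so does (20). The bound (21) is of order $C^{1-r}(\epsilon\sqrt{\log n})^r$.

*Case III: the critical zone with $e>0$.* Here $t=s'/s=p/p'$ and $s<a$. Fix numbers

$$\frac1{2a}<\gamma_1<\gamma_2<\frac1{2s},\qquad 0<\gamma<p\,(a\gamma_1-1/2),$$

and take

$$\mathcal J=\{j:n^{\gamma_1}\le2^j\le n^{\gamma_2}\},\qquad M=\lceil n^\gamma\rceil,\qquad K_j=\lfloor(X2^{-js})^p\rfloor .$$

Then $L\asymp\log n$. Since $s\gamma_2<1/2$, all $K_j\ge1$ for large $n$. Moreover $\gamma_2<1$, and

$$K_j2^{-j}\le(X2^{-ja})^p\le n^{-p(a\gamma_1-1/2)+o(1)},$$

so (17) holds. Condition (20) follows from the choice of $K_j$ and the identity $2^{js'}K_j^{1/p'}=(2^{js}K_j^{1/p})^t$. The exceptional probability is at most $LM^{-1/16}\to0$. The bound (21) is of order $(\log n)^eC^{1-r}(\epsilon\sqrt{\log n})^r$.

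This proves Theorem 1. □

## 1.6 Appendix

The map $T$ of Section 1.2 comes from two standard theorems. Fix any finite list of Besov and Triebel spaces, with real smoothness indices and $0<p,q\le\infty$, where $p<\infty$ in the Triebel scale.

*Wavelet characterization* (Triebel 2006, Section 3.1). For a Daubechies basis $(\Psi_{jk})$ of sufficiently high order, the map $g\mapsto(\langle g,\Psi_{jk}\rangle)$ is an isomorphism from each listed space on $\mathbb R$ onto its sequence space. The inverse is $\theta\mapsto\sum\theta_{jk}\Psi_{jk}$.

*Extension* (Rychkov 1999; Triebel 2006, Section 1.11). There is a single linear extension operator $\mathcal E$ that is bounded from each listed space on $(0,1)$ to the same space on $\mathbb R$.

Let $\chi$ be a smooth, compactly supported function equal to one on $[0,1]$. Multiplication by $\chi$ is bounded on all these spaces. Define

$$(Tg)_{jk}=\langle\chi\,\mathcal Eg,\Psi_{jk}\rangle .$$

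The first two properties of $T$ hold because $\chi\,\mathcal Eg$ is a compactly supported extension of $g$. The norm on the interval is the infimum of the norms of all extensions, so the two theorems give (5). The list needed in this paper consists of $\mathcal F$, the loss space, $B^{-1/2}_{\infty,\infty}$ and $B^0_{p,\infty}$.

## 1.7 References

Brezis, H. & Mironescu, P. (2001), 'Gagliardo–Nirenberg, composition and products in fractional Sobolev spaces', *Journal of Evolution Equations* **1**, 387–404.

Cohen, A., Daubechies, I. & Vial, P. (1993), 'Wavelets on the interval and fast wavelet transforms', *Applied and Computational Harmonic Analysis* **1**, 54–81.

del Álamo, M., Li, H. & Munk, A. (2021), 'Frame-constrained total variation regularization for white noise regression', *Annals of Statistics* **49**. arXiv:1807.02038.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. & Siegel, J. W. (2025), 'Optimal recovery meets minimax estimation', arXiv:2502.17671.

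Donoho, D. L. (1992), Interpolating wavelet transforms, Technical Report 408, Department of Statistics, Stanford University.

Donoho, D. L. (1995), 'De-noising by soft-thresholding', *IEEE Transactions on Information Theory* **41**, 613–627.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. & Picard, D. (1995), 'Wavelet shrinkage: Asymptopia?', *Journal of the Royal Statistical Society, Series B* **57**, 301–369.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. & Picard, D. (1997), Universal near minimaxity of wavelet shrinkage, *in* 'Festschrift for Lucien Le Cam', Springer, New York, pp. 183–218.

Duchi, J. C. & Wainwright, M. J. (2013), 'Distance-based and continuum Fano inequalities with applications to statistical estimation', arXiv:1311.2669.

Grasmair, M., Li, H. & Munk, A. (2018), 'Variational multiscale nonparametric regression: smooth functions', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **54**, 1058–1097.

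Hajaiej, H., Molinet, L., Ozawa, T. & Wang, B. (2010), 'Sufficient and necessary conditions for the fractional Gagliardo–Nirenberg inequalities and applications to Navier–Stokes and generalized boson equations', arXiv:1004.4287.

Johnstone, I. M. (2019), *Gaussian Estimation: Sequence and Wavelet Models*, book draft, Stanford University.

Lepski, O. V., Mammen, E. & Spokoiny, V. G. (1997), 'Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors', *Annals of Statistics* **25**, 929–947.

Nemirovskii, A. (1985), 'Nonparametric estimation of smooth regression functions', *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* **3**, 50–60.

Rychkov, V. S. (1999), 'On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains', *Journal of the London Mathematical Society* **60**, 237–257.

Triebel, H. (2006), *Theory of Function Spaces III*, Birkhäuser, Basel.

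Venkataramanan, R. & Johnson, O. (2018), 'A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation', *Electronic Journal of Statistics* **12**. arXiv:1706.04410.
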